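# Reachability in Probabilistic Programs as a Least Semianalytic Fixed Point: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takisaka, Oyabu, Urabe and Hasuo derive three martingale-based proof rules from one theorem: for probabilistic programs with real variables and nondeterminism, extremal reachability probabilities and expected reaching times are least fixed points. We give a short proof, for the same programs and the same universally measurable schedulers. Beyond basic measure theory it needs only the Jankov–von Neumann selection theorem. The idea is to code each scheduler, up to a null set, by a sequence of polynomials. The statement needs one repair: the fixed points are semianalytic and, contrary to the original claim, need not be Borel. Soundness of the three rules holds as originally stated. Using also the first reflection theorem, we show that Borel ranking and nonnegative repulsing supermartingales still attain the exact value at any prescribed initial configuration.

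## 1 Introduction

A supermartingale turns a question about all runs of a probabilistic program into inequalities about single steps. Takisaka, Oyabu, Urabe and Hasuo [13] explain why this works. The quantity to be bounded is the *least fixed point* of a one-step operator, and the supermartingales are its pre-fixed points. This characterization [13, Props. 4.2, 5.2 and 6.2] is their main theorem. It covers the three objectives of Table 1, with nondeterminism resolved either to maximize or to minimize.

**Table 1.** The three objectives. Here $I$ is an invariant, $C\subseteq I$ is the target, and $\tau$ is the time of the first visit to $C$. The functions $r$ and $\beta$ are used in §2.2.

| certificate | objective | operator in [13] | $r$ | $\beta$ |
|---|---|---|---|---|
| NNRepSupM (§5) | $\mathbb P(\tau<\infty)$ | $\Phi_C$ | $1_C$ | $1_{I\setminus C}$ |
| ARnkSupM (§5) | $\mathbb E[\tau]$ | $\Psi_C$ | $1_{I\setminus C}$ | $1_{I\setminus C}$ |
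| $\gamma$-SclSubM (§6) | $\mathbb E[\gamma^\tau]$, $0<\gamma<1$ | $\gamma\cdot\Phi_C$ | $1_C$ | $\gamma 1_{I\setminus C}$ |

The difficulty is measure-theoretic. An extremum over uncountably many schedulers must be shown to be measurable, and must then be moved through an integral. For this, [13] imports the existence of uniformly $\varepsilon$-optimal policies, an end product of the dynamic programming theory in [4, Chs. 8–9]. That theory in turn replaces policies by sequences of measures, studies a second control problem on a space of measures, and returns by disintegration.

We replace this machinery by two observations. First, a measurable map agrees almost everywhere with a limit of rational polynomials. Hence a single Borel family of schedulers realizes every possible behavior, which settles measurability. Second, the infimum over schedulers need not be moved through an integral. The easy inequality and soundness make it the least pre-fixed point, and a least pre-fixed point is fixed.

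Our contributions are the following.

- We prove the fixed-point characterization for all three objectives at once (Thm. 4.1). The proof uses no space of measures, no disintegration and no result from control theory. The soundness statements of [13, Cors. 4.3, 5.3 and 6.3] follow as stated there.
- The characterization is stated in [13] over Borel functions, and in that form it is false (Ex. 2.3). We prove it over semianalytic functions. This gives the original statement whenever the value is Borel, that is, whenever the original statement can hold.
- Borel NNRepSupMs and ARnkSupMs remain complete at any prescribed configuration, and almost everywhere for any prescribed initial distribution (Thm. 7.1). A single Borel certificate that is exact everywhere need not exist.

After the preliminaries in §2, the main proof occupies §3–4. We derive the proof rules in §5–6 and treat Borel completeness in §7. Earlier work is discussed in §8, and §9 concludes.

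## 2 Preliminaries

A *space* is a nonempty standard Borel space; up to isomorphism, it is a Borel subset of $[0,1]$. A map is *universally measurable* (u.m.) if it is measurable for the completion of every Borel probability measure. We use the following basic facts [4, Ch. 7].

- For each probability measure, a u.m. map agrees almost everywhere with a Borel map.
- Compositions of u.m. maps are u.m.
- Integrating a nonnegative Borel (u.m.) function against a Borel (u.m.) kernel gives a Borel (u.m.) function of the remaining arguments.

Functions take values in $[0,\infty]$ unless stated otherwise. They are ordered pointwise, and $0\cdot\infty=0$. A *pre-fixed point* of an operator $T$ is a function $\eta$ with $T\eta\le\eta$.

### 2.1 Programs and Schedulers

**Definition 2.1 (pCFG, as in [13]).** A *probabilistic control flow graph* has a finite set $L$ of locations and a finite set $V$ of real variables. Its *configurations* form the space $L\times\mathbb R^V$. Each location does one of two things.

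- It branches, according to Borel guards, a fixed distribution, or a nondeterministic choice.
- It assigns to one variable a Borel function of the valuation, a sample from a fixed distribution, or a nondeterministically chosen element of a fixed nonempty Borel set.

An *invariant* is a nonempty Borel set of configurations that is closed under transitions.

Fix a pCFG, an invariant $I$ and a Borel set $C\subseteq I$. Number the locations, so that every nondeterministic choice is a real number. Read an inadmissible number as a fixed default choice for that location, and ignore the number where there is nothing to choose. The law $q_{c,a}$ of the next configuration, given $c\in I$ and the choice $a\in\mathbb R$, is then a Borel kernel from $I\times\mathbb R$ to $I$. The main proof uses nothing else about pCFGs.

A *scheduler* gives a distribution $\kappa_h$ of choices for each history $h\in I^+$, u.m. in $h$. We describe it by its quantile function
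$$\sigma(h,t)=\min\{a:\kappa_h((-\infty,a])\ge t\},\qquad t\in(0,1).$$
This is u.m., because $\sigma(h,t)\le a$ if and only if $t\le\kappa_h((-\infty,a])$. Conversely, every u.m. map $\sigma\colon I^+\times(0,1)\to\mathbb R$ describes a scheduler, which draws a fresh uniform $t$ at each step. We therefore call these maps schedulers. After a history $h$ ending in $c$, the next configuration has law
$$\mu^\sigma_h=\int_0^1 q_{c,\sigma(h,t)}\,dt .$$

### 2.2 Values and the Nexttime Operations

For u.m. $f$, the nexttime operations of [13] are
$$\overline{\mathbb X}f(c)=\sup_a\int f\,dq_{c,a},\qquad \underline{\mathbb X}f(c)=\inf_a\int f\,dq_{c,a}.$$
Since $\mu_c^\sigma$ is an average of the measures $q_{c,a}$,
$$\underline{\mathbb X}f(c)\le\int f\,d\mu^\sigma_c\le\overline{\mathbb X}f(c).\tag{1}$$

**Definition 2.2 (values and operators).** Let $r,\beta\colon I\to[0,1]$ be Borel. For the run $c_0c_1\ldots$ from $c_0=c$ under $\sigma$, and for $n\le\infty$, put
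$$J^\sigma_n(c)=\mathbb E\sum_{k<n}\beta(c_0)\cdots\beta(c_{k-1})\,r(c_k),\qquad J^\sigma=J^\sigma_\infty .$$
The *upper* and *lower values* are $\overline J=\sup_\sigma J^\sigma$ and $\underline J=\inf_\sigma J^\sigma$. The associated operators are
$$\overline Tf=r+\beta\,\overline{\mathbb X}f,\qquad \underline Tf=r+\beta\,\underline{\mathbb X}f .$$

The rows of Table 1 give exactly the objectives and operators of [13]. As there, we write $\mathbb P^{\rm reach}_C$ for $J$ in the first row and $\mathbb E^{\rm steps}_C$ in the second.

Let $\sigma_c(h,t)=\sigma(ch,t)$. Splitting off the first step gives
$$J^\sigma_{n+1}(c)=r(c)+\beta(c)\int J^{\sigma_c}_n\,d\mu^\sigma_c\qquad(n\le\infty).\tag{2}$$

A *rule* is a u.m. map $d\colon I\to\mathbb R$. Its operator is $T_df(c)=r(c)+\beta(c)\int f\,dq_{c,d(c)}$. A sequence of rules $d_0,d_1,\ldots$ defines a deterministic scheduler $\sigma$ that uses $d_k$ at time $k$. By (2), it satisfies
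$$J^\sigma_n=T_{d_0}\cdots T_{d_{n-1}}0\qquad(n<\infty).\tag{3}$$
Each $T\in\{\overline T,\underline T,T_d\}$ is monotone, and for constants $\varepsilon\ge0$,
$$T(f+\varepsilon)=Tf+\beta\varepsilon\le Tf+\varepsilon.\tag{4}$$

### 2.3 Semianalytic Functions

The following adaptation of an example of Blackwell [5] shows that Borel functions do not suffice.

**Example 2.3.** By Suslin's theorem there is a Borel set $B\subseteq\mathbb R^2$ whose projection $A$ to the first coordinate is not Borel. Take two variables $x,y$ and two locations. Location $l_0$ assigns an arbitrary real to $y$ and moves to $l_1$, which idles forever. Let $I$ consist of all configurations. At $(l_0,x,y)$ the values are as follows.

- If $C=\{l_1\}\times B$, then $\overline{\mathbb P}{}^{\rm reach}_C=1_A(x)$, and $\underline{\mathbb E}{}^{\rm steps}_C$ is finite exactly when $x\in A$.
- If $C=\{l_1\}\times(\mathbb R^2\setminus B)$, then $\underline{\mathbb P}{}^{\rm reach}_C=1-1_A(x)$, and $\overline{\mathbb E}{}^{\rm steps}_C$ is finite exactly when $x\notin A$.

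Thus none of the four values need be Borel. Nor are $\overline{\mathbb X}1_C$ in the first case and $\underline{\mathbb X}1_C$ in the second. This contradicts the Borel measurability asserted in [13, Props. 2.9, 4.2 and 5.2].

**Definition 2.4.** A function $f$ on a space $X$ is *lower semianalytic* (l.s.a.) if $f(x)=\inf_{z\in Z}F(z,x)$ for some space $Z$ and some Borel $F\colon Z\times X\to[0,\infty]$. It is *upper semianalytic* (u.s.a.) if the same holds with $\sup$.

This is equivalent to the usual definition by analytic level sets. Borel functions belong to both classes. A countable supremum of u.s.a. functions is u.s.a., as one sees by taking the disjoint union of the spaces $Z$.

Our one substantial tool is the Jankov–von Neumann selection theorem, in the following standard form.

**Theorem 2.5 (selection; [4, Props. 7.47 and 7.50]).** *Let $F\colon Z\times X\to[0,\infty]$ be Borel. Then $\inf_zF(z,\cdot)$ and $\sup_zF(z,\cdot)$ are u.m. For each $\varepsilon>0$ there are u.m. maps $s,s'\colon X\to Z$ such that, for all $x$,*
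$$F(s(x),x)\le\inf_zF(z,x)+\varepsilon,\qquad F(s'(x),x)\ge\min\Bigl\{\sup_zF(z,x)-\varepsilon,\ 1/\varepsilon\Bigr\}.$$

## 3 Codes for Measurable Maps

A *code* is an element $p$ of the space $\mathbb N^{\mathbb N}$. In the next lemma, it matters that $U$ does not depend on the measure.

**Lemma 3.1 (coding).** *For spaces $X$ and $Z$ there is a Borel map $(p,x)\mapsto U_p(x)$ from $\mathbb N^{\mathbb N}\times X$ to $Z$ with the following property. For every u.m. $s\colon X\to Z$ and every probability measure $\lambda$ on $X$, some code $p$ satisfies $U_p=s$ $\lambda$-almost everywhere.*

*Proof.* Regard $X$ and $Z$ as Borel subsets of $[0,1]$, and list the rational polynomials as $\pi_0,\pi_1,\ldots$. Let $U_p(x)=\lim_k\pi_{p(k)}(x)$ if this limit exists and lies in $Z$. Otherwise let $U_p(x)$ be a fixed point of $Z$, chosen once and for all. This map is Borel. The rational polynomials are dense in $L^1(\lambda)$, so a sequence of them converges to $s$ in $L^1(\lambda)$. A subsequence converges almost everywhere, and its indices form $p$. ∎

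We apply the lemma twice, first to schedulers and then to selectors.

**Lemma 3.2.** *The lower value $\underline J$ is l.s.a.*

*Proof.* Take $X=I^+\times(0,1)$ and $Z=\mathbb R$, so that each $U_p$ is a scheduler. The kernel $(p,h)\mapsto\mu^{U_p}_h$ is Borel. Hence $(p,c)\mapsto J^{U_p}(c)$ is Borel, being a countable sum of iterated integrals.

Given $\sigma$ and $c$, let $\lambda_n$ be the law of the history $c_0\ldots c_n$ from $c$ under $\sigma$. Choose $p$ with $U_p=\sigma$ almost everywhere for $\bigl(\sum_n2^{-n-1}\lambda_n\bigr)\otimes dt$. Then $\mu_h^{U_p}=\mu_h^\sigma$ for $\lambda_n$-almost every $h$, for each $n$. By induction, $\lambda_n$ is also the law of $c_0\ldots c_n$ under $U_p$. So $J^{U_p}(c)=J^\sigma(c)$, and therefore $\underline J=\inf_pJ^{U_p}$. ∎

**Lemma 3.3.** *For every Borel $F\colon Z\times X\to[0,\infty]$ and every probability measure $\lambda$ on $X$,*
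$$\int\inf_zF(z,x)\,\lambda(dx)=\inf_p\int F(U_p(x),x)\,\lambda(dx).$$
*The same holds with $\sup$ on both sides.*

*Proof.* One inequality holds already for the integrands. For the other, take a code of the selector in Thm. 2.5, integrate the bound given there, and let $\varepsilon\downarrow0$. For $\sup$, the last step is monotone convergence. ∎

**Lemma 3.4 (one step).** *Let $\varepsilon>0$.*

1. *If $f$ is l.s.a., then so is $\underline Tf$, and some rule $d$ satisfies $T_df\le\underline Tf+\varepsilon$.*
2. *If $f$ is u.s.a., then so is $\overline Tf$. If $f$ is also bounded, some rule $d$ satisfies $\overline Tf\le T_df+\varepsilon$.*

*Proof.* Write $f=\inf_zF(z,\cdot)$ and consider the Borel function
$$G(a,p,c)=r(c)+\beta(c)\int F(U_p(x),x)\,q_{c,a}(dx).$$
By Lem. 3.3, $\underline Tf=\inf_{a,p}G(a,p,\cdot)$, so $\underline Tf$ is l.s.a. Theorem 2.5 gives a u.m. map $c\mapsto(d(c),p(c))$ with
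$$T_df(c)\le G(d(c),p(c),c)\le\underline Tf(c)+\varepsilon .$$
The second item is symmetric. For bounded $f$, first decrease $\varepsilon$ so that $1/\varepsilon$ bounds $\overline Tf$. ∎

## 4 The Fixed-Point Characterization

By Lem. 3.4, $\overline T$ maps the u.s.a. functions on $I$ to themselves, and $\underline T$ does the same for the l.s.a. functions.

**Theorem 4.1.** *For every pCFG, every invariant $I$ and all Borel $r,\beta\colon I\to[0,1]$, the following hold.*

1. *$\overline J$ is the least u.s.a. fixed point of $\overline T$. It equals $\sup_n\overline T{}^n0$ and lies below every u.m. pre-fixed point.*
2. *$\underline J$ is the least l.s.a. fixed point of $\underline T$. For every l.s.a. pre-fixed point $\eta$ and every $\varepsilon>0$, some sequence of rules defines a scheduler $\sigma$ with $J^\sigma\le\eta+\varepsilon$ on all of $I$.*

*In particular, a value that is Borel is the least Borel fixed point of its operator.*

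*Proof.* (Upper value.) The functions $w_n=\overline T{}^n0$ are bounded, u.s.a. and increasing in $n$. By (1), (2) and induction, $J^\sigma_n\le w_n$ for all $\sigma$.

Conversely, fix $n\ge1$ and $\varepsilon>0$. Lemma 3.4 gives rules $d_k$ with $w_{k+1}\le T_{d_k}w_k+\varepsilon/n$ for $k<n$. Let $\sigma$ use $d_{n-1},\ldots,d_0$ in this order, followed by arbitrary rules. By (4) and (3),
$$w_n\le T_{d_{n-1}}\cdots T_{d_0}0+\varepsilon\le J^\sigma+\varepsilon.\tag{5}$$
Hence $\overline J=\sup_nw_n$, which is u.s.a. By monotone convergence, $\overline T\,\overline J=\sup_n\overline Tw_n=\overline J$. Every u.m. pre-fixed point lies above each $w_n$, by induction.

(Lower value.) Let $\eta$ be an l.s.a. pre-fixed point. Lemma 3.4 gives rules $d_k$ with $T_{d_k}\eta\le\eta+2^{-k-1}\varepsilon$. By (3) and (4), their scheduler satisfies
$$J^\sigma_n\le T_{d_0}\cdots T_{d_{n-1}}\eta\le\eta+\varepsilon\qquad\text{for all }n<\infty.$$
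Thus $J^\sigma\le\eta+\varepsilon$. Since $\varepsilon$ was arbitrary, $\underline J$ lies below every l.s.a. pre-fixed point.

By Lem. 3.2, $\underline J$ is itself l.s.a. By (2) and (1), every $\sigma$ satisfies
$$J^\sigma(c)\ge r(c)+\beta(c)\int\underline J\,d\mu_c^\sigma\ge\underline T\,\underline J(c).$$
So $\underline T\,\underline J\le\underline J$. By monotonicity and Lem. 3.4, $\underline T\,\underline J$ is again an l.s.a. pre-fixed point. Therefore $\underline J\le\underline T\,\underline J$ as well. ∎

The proof also shows that both values are unchanged if only deterministic schedulers are allowed.

## 5 Nonnegative Repulsing and Additive Ranking Supermartingales (NNRepSupM, ARnkSupM)

**Definition 5.1 ([13]).** Let $\eta\colon I\to[0,\infty]$ be Borel.

- It is a *U-NNRepSupM* if $\eta\ge1$ on $C$ and $\eta\ge\overline{\mathbb X}\eta$ on $I\setminus C$.
- It is a *U-ARnkSupM* if $\eta\ge1+\overline{\mathbb X}\eta$ on $I\setminus C$.

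The *L-* variants use $\underline{\mathbb X}$ instead.

These are exactly the Borel pre-fixed points for the first two rows of Table 1. For those rows, Thm. 4.1 is the repaired form of [13, Props. 4.2 and 5.2].

**Corollary 5.2.**

1. *(Soundness, upper.) A U-NNRepSupM bounds $\overline{\mathbb P}{}^{\rm reach}_C$ from above. A U-ARnkSupM bounds $\overline{\mathbb E}{}^{\rm steps}_C$ from above, and $\underline{\mathbb P}{}^{\rm reach}_C=1$ wherever it is finite.*
2. *(Soundness, lower.) Let $\varepsilon>0$. For an L-NNRepSupM $\eta$, one scheduler achieves $\mathbb P^{\rm reach}_{C,\sigma}\le\eta+\varepsilon$ on all of $I$. For an L-ARnkSupM $\eta$, one scheduler achieves $\mathbb E^{\rm steps}_{C,\sigma}\le\eta+\varepsilon$ on all of $I$, and $\overline{\mathbb P}{}^{\rm reach}_C=1$ wherever $\eta$ is finite.*
3. *(Completeness.) Each of the four values is semianalytic and satisfies the inequalities of its certificate. If it is Borel, it is itself a certificate, and is exact everywhere.*

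*Proof.* Apply Thm. 4.1, and note that $\mathbb E[\tau]<\infty$ forces $\tau<\infty$ almost surely. ∎

Borel certificates for non-Borel values are constructed in §7.

## 6 $\gamma$-Scaled Submartingales ($\gamma$-SclSubM)

**Definition 6.1 ([13]).** Let $0<\gamma<1$. A *U-$\gamma$-SclSubM* is a Borel function $\eta\colon I\to[-\infty,1]$ with $\eta\le\gamma\,\overline{\mathbb X}\eta$ on $I\setminus C$. An *L-$\gamma$-SclSubM* uses $\underline{\mathbb X}$ instead.

In this section $r$ and $\beta$ come from the third row of Table 1, and $(T,J)$ is either $(\overline T,\overline J)$ or $(\underline T,\underline J)$.

**Proposition 6.2.** *The least fixed point $J$ lies below the corresponding reachability probability. It lies above every u.m. $\eta\colon I\to[0,1]$ with $\eta\le T\eta$. Hence it is also the greatest $[0,1]$-valued fixed point.*

*Proof.* The first claim holds because $\gamma^\tau\le1_{\{\tau<\infty\}}$. For the second, start from $\eta\le1$ and apply (4) repeatedly, using $\beta\le\gamma$:
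$$\eta\le T^n0+\gamma^n\le J+\gamma^n.\tag{6}$$
Now let $n\to\infty$. ∎

**Corollary 6.3 (soundness).** *An L-$\gamma$-SclSubM bounds $\underline{\mathbb P}{}^{\rm reach}_C$ from below. For a U-$\gamma$-SclSubM $\eta$ and $\varepsilon>0$, one scheduler achieves $\mathbb P^{\rm reach}_{C,\sigma}\ge\eta-\varepsilon$ on all of $I$.*

*Proof.* In both cases $\eta^+=\max\{\eta,0\}$ satisfies $\eta^+\le T\eta^+$. The lower case is then Prop. 6.2. In the upper case, use (6) with $\gamma^n\le\varepsilon/2$, and then (5) with $\varepsilon/2$. ∎

## 7 Completeness of Borel Certificates

Nothing above depends on this section. It shows that the certificates of Def. 5.1 need not be enlarged, despite Ex. 2.3.

A set is *analytic* if it is a projection of a Borel set. For the upper value we use one more textbook result.

**First reflection theorem** ([9, Thm. 35.10], applied to complements). *Let $\Theta$ be a property of analytic subsets of a space $X$. Suppose that for every space $Y$ and every analytic $A\subseteq Y\times X$, the set of $y$ whose section $A_y$ fails $\Theta$ is analytic. Then every analytic set satisfying $\Theta$ is contained in a Borel set satisfying $\Theta$.*

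**Theorem 7.1.** *In the setting of Thm. 4.1, let $(T,J)$ be $(\overline T,\overline J)$ or $(\underline T,\underline J)$. For every probability measure $\lambda$ on $I$, some Borel pre-fixed point of $T$ equals $J$ $\lambda$-almost everywhere.*

*Proof.* Every Borel pre-fixed point lies above $J$, so it suffices to find one that is almost everywhere at most $J$. Call a sequence of Borel functions $g_0,g_1,\ldots$ a *chain* if $Tg_{n+1}\le g_n$ for all $n$. Its infimum $\eta$ is a Borel pre-fixed point below $g_0$, because $T\eta\le Tg_{n+1}\le g_n$ for all $n$.

(Lower value.) Theorem 4.1 gives rules $d_0,d_1,\ldots$ whose scheduler satisfies $J^\sigma\le\underline J+\varepsilon$. Start the run with law $\lambda$. Replace each $d_n$ by a Borel rule $e_n$ that agrees with it almost everywhere for the law of $c_n$. By induction on time, this does not change the law of the run.

Let $g_n$ be $J^{\rho}$ for the scheduler $\rho$ given by $e_n,e_{n+1},\ldots$. These functions are Borel, and they form a chain since $g_n=T_{e_n}g_{n+1}\ge\underline Tg_{n+1}$. Moreover, $g_0=J^\sigma$ $\lambda$-almost everywhere. We obtain a Borel pre-fixed point that is almost everywhere at most $\underline J+\varepsilon$. Take the infimum of these over $\varepsilon=1,\frac12,\frac13,\ldots$. By monotonicity it is again a pre-fixed point.

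(Upper value.) Choose a Borel $g_0\ge\overline J$ that equals $\overline J$ almost everywhere, giving it the value $\infty$ on a suitable Borel null set. To extend $g_0$ to a chain, it suffices to prove the following claim.

> For every Borel $g\ge\overline J$ there is a Borel $g'\ge\overline J$ with $\overline Tg'\le g$.

Let $m$ be Lebesgue measure on $[0,\infty)$. Say that an analytic set $S\subseteq I\times[0,\infty)$ satisfies $\Theta$ if
$$r(c)+\beta(c)\,(q_{c,a}\otimes m)(S)\le g(c)\qquad\text{for all }c,a .$$
We check the hypothesis of the reflection theorem. For analytic $A\subseteq Y\times I\times[0,\infty)$, the function $(y,x,t)\mapsto\exp(t)\,1_A(y,x,t)$ is u.s.a. For each $y$, apply Lem. 3.3 with the probability measure $q_{c,a}\otimes\exp(-t)\,dt$. This expresses $(q_{c,a}\otimes m)(A_y)$ as a supremum over $p$ of a Borel function of $(p,y,c,a)$. So $A_y$ fails $\Theta$ exactly when some $(p,c,a)$ satisfies a strict inequality between Borel functions. The set of such $y$ is analytic.

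The set $\{(x,t):t<\overline J(x)\}$ is analytic, and it satisfies $\Theta$ because $\overline T\,\overline J=\overline J\le g$. Let $B$ be a Borel superset satisfying $\Theta$, and put $g'(x)=m(B_x)$. Then $g'\ge\overline J$. By Fubini's theorem, $g'$ is Borel and $\overline Tg'\le g$. ∎

**Corollary 7.2 (completeness).** *For each of the four kinds of Borel certificate in Def. 5.1 and each $c\in I$, some certificate equals the corresponding value at $c$. A least certificate exists if and only if the value is Borel.*

*Proof.* Take $\lambda=\delta_c$. It follows that a least certificate must equal the value everywhere. The converse is Cor. 5.2. ∎

## 8 Related Work

We refer throughout to the arXiv version of [13]. We have not checked its journal version, which may treat measurability differently. The proof in [13] translates pCFGs into stochastic control models and takes $\varepsilon$-optimal policies from [4, Props. 8.3 and 9.20]. It uses them to exchange extrema over schedulers with integrals. In our proof, near-optimal schedulers are an output.

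Read as a statement about Markov decision processes, Thm. 4.1 is classical. It goes back to Strauch [12], Blackwell, Freedman and Orkin [6], and Bertsekas and Shreve [4, Ch. 9]. The hard half is the lower value, which $\sup_n\underline T^n0$ need not reach. The standard proofs represent policies either by their laws on runs [12,16] or by their sequences of state–action marginals [4,15]. They then

1. show that these objects form an analytic set in a space of measures,
2. recover policies from them by disintegration, and
3. select and combine near-optimal infinite-horizon behaviors to obtain the fixed-point equation.

Lemmas 3.1 and 3.2 replace the first two steps. The last lines of the proof of Thm. 4.1, which are Tarski's argument [14], replace the third. The same coding also proves that integration preserves semianalyticity, which is otherwise a separate ingredient [4, Prop. 7.48]. We keep two familiar steps, found in both [4] and [13]: finite-horizon iteration for the upper value, and choices with summable errors for the lower one.

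The ingredients of the coding are old. Lemma 3.1 is a parametrized form of Vitali's theorem that a measurable function agrees almost everywhere with one of Baire class two. Aumann studied Borel parametrizations of function classes [2] and represented randomized strategies by a uniform seed [3]. Soner and Touzi [11] select directly from a separable space of controls in continuous time. Our contribution is to use such a coding to shorten the present proof.

The upper half of Thm. 7.1 is in the tradition of separation and regularity theorems for analytic gambling houses, due to Dellacherie [8] and to Maitra, Purves and Sudderth [10]. We claim no priority for it. In verification, related completeness results are known for discrete programs [7] and for Markov chains on general state spaces [1]. The obstruction of Ex. 2.3 arises in neither setting.

## 9 Conclusions and Future Work

Over semianalytic functions, the fixed-point theory of ranking and repulsing supermartingales follows from polynomial approximation, one-step selection and monotonicity. Borel ranking and nonnegative repulsing supermartingales are sound, and are complete at every prescribed configuration.

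Lemma 3.2 preserves the whole law of a run, so the coding applies to any Borel objective on runs. It would be interesting to see whether it also shortens completeness proofs for recurrence and persistence under real-valued nondeterminism.
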